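# The Exact Error Exponent and Sampling Threshold for Completing Low-Rank, DCT Compact Sensor Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Wan, Bao, and Yao reconstruct sensor data from two features, low rank and DCT compactness. This paper determines the accuracy that these features can guarantee without an incoherence assumption. Each of $n$ nodes holds $m$ readings of total energy at most 1 and sends each reading independently with a fixed probability $\tau\in(0,1)$. The data lie within root-mean-square distance $\varepsilon$ per node of rank $r$, and of the first $k$ DCT modes. Let $\varepsilon\to0$ with $k/m\to\beta\in(0,1)$, $r/\log(1/\varepsilon)\to\rho<\infty$, and $m/\log(1/\varepsilon)\to\infty$. We prove that every algorithm has worst-case mean squared error at least $\varepsilon^{2\theta+o(1)}$, for an explicit exponent $\theta(\tau,\beta,\rho)$. A spectral algorithm attains this exponent when $n\ge\varepsilon^{-4}$. For such $n$ and $\rho>0$, we also find the exact sampling rate at which the optimal error passes from being bounded away from zero to vanishing.

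## 1. Introduction

A wireless sensor network can save energy by sending a random fraction $\tau$ of its readings and letting the sink infer the rest. Yi et al. [1] observed that sensor data are close to having low rank, and that most of their energy lies in the first $k$ of the $m$ Discrete Cosine Transform (DCT) coefficients. Their DCT Regularized Matrix Completion (DRMC) algorithm uses both features. As its nuclear norm weight tends to zero, their error bound becomes linear in the norm of the discarded DCT coefficients.

However, the hypothesis of that bound forces every node to send at least $k$ readings (Section 8.2). It therefore does not cover rates below the Nyquist rate $k/m$, where DRMC showed its experimental advantage. We ask how far the bound can be extended, by any algorithm, using only the two features and a bound on each node's energy.

Let $\varepsilon$ be the accuracy per node with which the features hold. The answer depends on the ratio of the rank to $\log(1/\varepsilon)$. Our contributions, all for independent sampling in the limit (4) below, are as follows.

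- (i) We construct matrices of rank at most $r$ on which every algorithm has mean squared error at least $\varepsilon^{2\theta+o(1)}$. The exponent $\theta$ is given by (7).
- (ii) We show that a spectral algorithm has error at most $\varepsilon^{2\theta-o(1)}$ when $n\ge\varepsilon^{-4}$, even if the rank is only approximately $r$.
- (iii) When $r=o(\log(1/\varepsilon))$, we obtain
$$\theta=\min\left\{1,\ \frac{\log(1-\tau)}{4\log\tan(\pi(1-\beta)/4)}\right\}.$$
For $n\ge\varepsilon^{-4}$, some power of $\varepsilon$ is thus achievable at every fixed rate. A linear error bound is impossible when $\tau<1-\tan^4(\pi(1-\beta)/4)$, even at rank one.
- (iv) When $r\sim\rho\log(1/\varepsilon)$ with $\rho>0$ and $n\ge\varepsilon^{-4}$, we find a sharp threshold $\tau_c\in(0,\beta)$ for vanishing error. For small $\beta$, it amounts to approximately
$$k\cdot\frac{\pi r}{\pi r+\log(1/\varepsilon)}$$
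readings per node.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 proves the lower bound. Sections 5–7 give the algorithm, its cost, and its error. Section 8 derives the threshold and compares the results with [1]. Section 9 concludes.

## 2. Related Works

**2.1. Matrix Completion.** The guarantees of Candès and Recht [2], Chen's version with subspace side information [3], and the recent order-optimal bounds [4, 5] depend on coherence. Ahmed and Romberg [6] acquire correlated bandlimited signals below the Nyquist rate. Their pointwise sampling scheme requires signals dispersed in time, and they remove this requirement by analog preprocessing. A rank-one matrix in the first $k$ DCT modes can have coherence at least $k$, so coherence bounds give no sub-Nyquist guarantee for our class. Kelner et al. [7] complete most rows and columns without incoherence, but the remaining rows may carry almost all the energy. To our knowledge, neither the optimal exponent nor the threshold was known for our class.

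**2.2. Concentration of Bandlimited Signals.** The constant $\log\tan(\pi(1-\beta)/4)$ occurs in Slepian's asymptotics for sequences concentrated on an interval [8]. Shah and Urschel [9] find the exact exponential conditioning of square contiguous Fourier submatrices. The Turán–Nazarov inequality [10] covers arbitrary frequency sets, without the constant or the dependence on local density needed here. Demanet and Townsend [11] obtain optimal fractional error exponents for extrapolating a single analytic function.

**2.3. Borrowed Techniques.** Our algorithm combines the missing-data covariance estimator studied by Lounici [12] with principal component reconstruction in the spirit of Yao, Müller, and Wang [13]. We claim only its analysis as new. Lemma 9 uses Talenti's rearrangement method [14]. Lemma 10 is a quantitative form of the sampling argument of Karger, Klein, and Tarjan [15], with a greedy volume estimate of the kind in [16].

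## 3. Problem Formulation

We index time by the *slots* $t=\frac12,\frac32,\dots,m-\frac12$. The orthogonal DCT matrix of [1] is
$$D(i,t)=\sqrt{2/m}\,\cos(\omega_it),\qquad \omega_i=\pi(i-\tfrac12)/m,\quad 1\le i\le m.\tag{1}$$
Its first $k$ rows form $D_1$ and the others form $D_2$. We call $\ker D_2$ the *band*.

Let $\mathcal X$ be the set of real $m\times n$ matrices $X=[x_1,\dots,x_n]$ satisfying
$$\max_j\|x_j\|\le1,\qquad \|D_2X\|_F\le\varepsilon\sqrt n,\qquad \min_{\operatorname{rank}X'\le r}\|X-X'\|_F\le\varepsilon\sqrt n.\tag{2}$$
Let $\mathcal X_0\subset\mathcal X$ consist of the matrices of rank at most $r$.

The sink receives $M$ and $Y=M\circ X$, where $M$ has independent Bernoulli$(\tau)$ entries. Write $S_j$ for the set of slots sent by node $j$, and $u_S$ for the restriction of a vector $u$ to $S$. The minimax error is
$$\mathcal R(\mathcal X)=\inf_{\hat X}\sup_{X\in\mathcal X}\frac1n\,\mathbb E\|\hat X-X\|_F^2,\tag{3}$$
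and $\mathcal R(\mathcal X_0)$ is defined likewise. Estimators may be randomized and may know all parameters.

Throughout, $\tau\in(0,1)$ is fixed, $r\ge1$, and
$$L:=\log\frac1\varepsilon\to\infty,\qquad \frac km\to\beta\in(0,1),\qquad \frac rL\to\rho\in[0,\infty),\qquad \frac mL\to\infty.\tag{4}$$
Statements are understood for sufficiently large $L$. Put $b=1-\beta$.

Let $G(x)=\operatorname{arcosh}(1/|x|)$ for $0<|x|<1$, and $G(x)=0$ for $|x|\ge1$. The set $\{x>0:G(x)>g\}$ has length $\operatorname{sech}g$. Hence, for $g\ge0$ and $0<a\le\pi/2$,
$$\int_0^1(G-g)_+=2\arctan e^{-g},\qquad \int_0^{\sin a}G=a+\sin a\,\log\cot\frac a2.\tag{5}$$
With $\log^+=\max(\log,0)$, define
$$\Phi_\nu(s)=\log^+\!\big((1-\tau)e^{s}+\tau e^{-2\nu}\big),\qquad \Psi(p,\nu)=\int_0^1\Phi_\nu(4pG(x))\,dx-2\pi bp.\tag{6}$$
Call $(p,\nu)$ *feasible* if $0\le p\le1$, $\nu\ge0$, and $\Psi(p,\nu)\le0$. Our exponent is
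$$\boxed{\ \theta=\sup\{p-\rho\nu:\ (p,\nu)\text{ is feasible}\}.\ }\tag{7}$$
Since $(0,0)$ is feasible, $0\le\theta\le1$.

**Lemma 1.** *If $\rho=0$, then $\theta=\min(1,p_0)$, where $p_0=\dfrac{\log(1-\tau)}{4\log\tan(\pi b/4)}$.*

*Proof.* Fix $p>0$. By (5), as $\nu\to\infty$, $\Psi(p,\nu)$ decreases to
$$8p\left(\arctan\big((1-\tau)^{1/(4p)}\big)-\pi b/4\right).$$
This is negative for $p<p_0$ and positive for $p>p_0$. □

## 4. Exploring the Hardest Data

We build a subspace of dimension at most $r$, independent of the mask, which contains an unobserved DCT compact signal for many sampling sets.

**Definition 2.** A *profile* is a pair $(\alpha,\gamma)$ of nonnegative right-continuous step functions on $[0,1]$, vanishing near 1, with $\alpha+\gamma\le1$ and $\alpha\not\equiv0$. With the convention $0\log0=0$, put
$$\varphi=2\int_0^1G\alpha-\pi b,\qquad h=\int_0^1\gamma,$$
$$I=\int_0^1\left(\alpha\log\frac{\alpha}{(1-\tau)(\alpha+\gamma)}+\gamma\log\frac{\gamma}{\tau(\alpha+\gamma)}\right).$$

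**4.1. Low-Rank Structure.** Fix a profile and $c>0$. Put $\ell=cL$ and $b'=1-k/m$. For slots $t<\ell$, write
$$\alpha_t=\alpha(t/\ell),\qquad \gamma_t=\gamma(t/\ell),\qquad \zeta_t=e^{-G(t/\ell)}.$$
Include each such slot in a set $W$ independently, with probability $\alpha_t+\gamma_t$. Wherever this probability is positive, $\zeta_t\le\zeta_*$ for a constant $\zeta_*<1$.

For a real polynomial $Q$ and $|\zeta|<1$, define, using principal powers,
$$E(\zeta)=\exp\left(-\pi b'\ell\,\frac{1-\zeta^2}{1+\zeta^2}\right),\qquad F_Q(\zeta)=Q(\zeta^2)\,\frac{\prod_{t<\ell}(1-\zeta_t^2\zeta^2)^{\alpha_t}}{\prod_{t\in W}(\zeta^2-\zeta_t^2)}.$$
Define $u_Q\in\mathbb R^m$ by
$$u_Q(t)=\sin(\pi t)\operatorname{Res}_{\zeta=\zeta_t}(EF_Q)\quad(t\in W),\qquad u_Q(t)=0\quad(t\notin W).$$
The space $U_W=\{u_Q:\deg Q<r\}$ has dimension at most $r$.

**4.2. DCT Compactness.**

**Lemma 3.** $\|D_2u_Q\|\le\max_{|\zeta|=1}|F_Q(\zeta)|$.

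*Proof.* Put $z(\zeta)=2\ell\zeta/(1+\zeta^2)$, so that $z(\zeta_t)=t$. In the unit disk,
$$|\operatorname{Im}z|=\ell\,\frac{2(1-|\zeta|^2)|\operatorname{Im}\zeta|}{|1+\zeta^2|^2}\le\ell\,\frac{1-|\zeta|^4}{|1+\zeta^2|^2}=\ell\operatorname{Re}\frac{1-\zeta^2}{1+\zeta^2}.$$
For $i>k$, the number $\omega=\pi-\omega_i$ lies in $(0,\pi b')$. Therefore $|E\sin(\omega z)|\le1$ in the disk.

At half-integers, $\cos(\omega_it)=\sin(\pi t)\sin(\omega t)$. The function $EF_Q\sin(\omega z)$ is odd, so its residues at $\pm\zeta_t$ agree. Integrating over circles with radii tending to 1 gives
$$2\Big|\sum_tu_Q(t)\cos(\omega_it)\Big|\le\max_{|\zeta|=1}|F_Q|.$$
Square, sum over $i>k$, and use (1). □

**4.3. Unobserved Signals.** Let $S$ be a Bernoulli$(\tau)$ set of slots, independent of $W$. Put $T=W\setminus S$ and
$$\Theta(\zeta)=\sum_{t<\ell}(\alpha_t-1_T(t))\log(1-\zeta_t^2\zeta^2).$$
Let $\mathcal E$ be the event that
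$$\max_{|\zeta|\le1}|\Theta|\le L^{2/3},\qquad \sum_{t\in T}G(t/\ell)\ge\sum_t\alpha_tG(t/\ell)-L^{2/3},\tag{8}$$
$$|T|\ge\tfrac12\sum_t\alpha_t,\qquad |W\cap S|\le(1+L^{-1/3})\sum_t\gamma_t.\tag{9}$$

**Lemma 4.** $\mathbb P(\mathcal E)\ge e^{-\ell I-o(L)}$. *If $I=0$, then $\mathbb P(\mathcal E)\to1$.*

*Proof.* Each slot $t<\ell$ lies in $T$, in $W\cap S$, or outside $W$. Let $\mathbb P'$ assign these states independently, with probabilities $\alpha_t$, $\gamma_t$, and $1-\alpha_t-\gamma_t$.

Expanding the logarithms and bounding each coefficient by its standard deviation gives
$$\mathbb E'\max_{|\zeta|\le1}|\Theta|\le\sqrt{\ell+1}\sum_{j\ge1}\zeta_*^{2j}=O(\sqrt L).$$
The other three random sums in (8) and (9) have variance $O(L)$. If $\gamma\equiv0$, the last condition holds $\mathbb P'$-almost surely. Thus $\mathbb P'(\mathcal E)\to1$.

The relative entropy of $\mathbb P'$ with respect to the true law of the states is $\ell I+O(1)$. The data processing inequality gives
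$$\mathbb P'(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\ell I+O(1).$$
If $I=0$, the two laws coincide. □

**Lemma 5.** *Suppose that $\mathcal E$ holds and $1\le d\le\min(|T|,r-|W\cap S|)$. Put $\Delta=d\log(e\ell/d)$. Then $U_W$ has a $d$-dimensional subspace $V$ whose elements vanish on $S$ and satisfy*
$$\|D_2u\|\le e^{-\ell\varphi+O(\Delta)+o(L)}\|u\|.$$

*Proof.* Take $Q(\xi)=Q_0(\xi)\prod_{t\in W\cap S}(\xi-\zeta_t^2)$ with $\deg Q_0<d$. Then $u_Q\in U_W$ vanishes on $S$, and
$$F_Q=Q_0(\zeta^2)\,e^{\Theta(\zeta)}\prod_{s\in T}\frac{1-\zeta_s^2\zeta^2}{\zeta^2-\zeta_s^2}.\tag{10}$$
The product has modulus 1 on the unit circle. Normalize $\max_{|\xi|=1}|Q_0(\xi)|=1$. Lemma 3 then gives $\|D_2u_Q\|\le e^{o(L)}$.

Let $t_1<\dots<t_d$ be the first elements of $T$, and consider the product in (10) at $\zeta=\zeta_{t_i}$. The factor $s=t_i$ has residue at least $(1-\zeta_*^4)/2$. Every other factor has modulus at least 1, and those with $s>t_d$ have modulus at least $\zeta_s^{-2}=e^{2G(s/\ell)}$. Also $E(\zeta_{t_i})\ge e^{-\pi b'\ell}$.

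Since $G(x)\le\log(2/x)$ and $t_j\ge j/2$, we have $\sum_{j\le d}G(t_j/\ell)=O(\Delta)$. Using (8),
$$|u_Q(t_i)|\ge|Q_0(\zeta_{t_i}^2)|\,e^{\ell\varphi-O(\Delta)-o(L)}.$$

Finally, $d\zeta_t/dt\ge1/(2\ell)$, so $|\zeta_{t_i}^2-\zeta_{t_j}^2|\ge(i-j)^2/(4\ell^2)$. Lagrange interpolation gives
$$1\le\max_i|Q_0(\zeta_{t_i}^2)|\sum_{i=1}^d\frac{(8\ell^2)^{d-1}}{((i-1)!\,(d-i)!)^2}\le e^{O(\Delta)}\max_i|Q_0(\zeta_{t_i}^2)|.$$
This proves the inequality and shows that $Q_0\mapsto u_Q$ is injective. □

**4.4. The Lower Bound.**

**Proposition 6.** *Suppose that $ch<\rho$ or $\gamma\equiv0$. For every $n\ge1$,*
$$\mathcal R(\mathcal X_0)\ge\varepsilon^{\,cI+2(1-c\varphi)_++o(1)}.$$
*If $ch<\rho$, $I=0$, and $c\varphi>1$, then $\liminf\mathcal R(\mathcal X_0)>0$.*

*Proof.* Give $U_W$ the Euclidean norm
$$\|x\|_\varepsilon^2=\|x\|^2+\varepsilon^{-2}\|D_2x\|^2.$$
Given $W$, draw the columns of $X$ independently and uniformly from the unit sphere of this norm, taking $X=0$ if $U_W=\{0\}$. Then $X\in\mathcal X_0$. It suffices to bound the average error under this distribution.

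Fix a node $j$. Condition on $W$, $M$, and the other columns, and suppose that $\mathcal E$ holds for $S=S_j$. Let $\Pi$ be the $\|\cdot\|_\varepsilon$-orthogonal projection onto the space $V$ of Lemma 5.

The reflection $x_j\mapsto x_j-2\Pi x_j$ preserves both the distribution and the observations. By the parallelogram identity, every estimator has conditional mean squared error at this node at least
$$\mathbb E\|\Pi x_j\|^2\ge\frac dr\min_{0\ne u\in V}\frac{\|u\|^2}{\|u\|_\varepsilon^2}\ge\frac{d/r}{1+e^{2L(1-c\varphi)+O(\Delta)+o(L)}}.$$

By (9), $d=1$ is allowed, and Lemma 4 gives the first claim. For the second, take $d=\lfloor\kappa L\rfloor$ with a small constant $\kappa>0$. This is allowed by (9), and $\Delta=O(\kappa\log(1/\kappa))L$. The denominator then tends to 1, while $d/r\to\kappa/\rho$ and $\mathbb P(\mathcal E)\to1$. □

**Theorem 7.** *In the limit (4), for every $n\ge1$,*
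$$\mathcal R(\mathcal X)\ge\mathcal R(\mathcal X_0)\ge\varepsilon^{2\theta+o(1)}.$$

*Proof.* Let $v_*$ be the infimum of $cI+2(1-c\varphi)_+$ over the choices allowed in Proposition 6. We show that $v_*\le2\theta$.

If $\rho=0$, take $\gamma=0$ and $\alpha=1_{[0,x_0)}$, where $x_0=\sin(\pi b/2)$. By (5),
$$\varphi=2x_0\log\cot(\pi b/4),\qquad I=-x_0\log(1-\tau).$$
The choices $c=1/\varphi$ and $c\to0$ give $v_*\le2\min(p_0,1)$. Lemma 1 applies.

If $\rho>0$, then $v_*$ is the infimum of $cI+2s$ over profiles, $c>0$, and $s\ge0$, subject to
$$1-c\varphi-s\le0,\qquad ch-\rho\le0.$$
Allowing equality in the last constraint changes nothing, since $c$ can be decreased slightly. This program is convex in $(c,c\alpha,c\gamma,s)$, and it is strictly feasible for small $c$ and large $s$.

A strictly feasible convex program with finite value has nonnegative multipliers whose Lagrangian has the same infimum [17, §8.3]. So there are $p,\nu\ge0$ such that, for all profiles, $c>0$, and $s\ge0$,
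$$v_*\le2(p-\rho\nu)+2(1-p)s-c\,(2p\varphi-2\nu h-I).$$
Letting $s\to\infty$ gives $p\le1$. Taking $s=0$ and $c\to0$ gives $v_*\le2(p-\rho\nu)$. Letting $c\to\infty$ gives $2p\varphi-2\nu h-I\le0$ for every profile.

For fixed $\alpha+\gamma=a$, the maximum of $4pG\alpha-2\nu\gamma$ minus the integrand of $I$ is
$$a\log\big((1-\tau)e^{4pG}+\tau e^{-2\nu}\big).$$
Maximizing over $0\le a\le1$ gives $\Phi_\nu(4pG)$. Approximate the pointwise maximizer by profiles and use dominated convergence. This yields $\Psi(p,\nu)\le0$, so $(p,\nu)$ is feasible. □

## 5. Algorithm

The sink learns a subspace of the band from half of the nodes and uses it to reconstruct the other half. Let $y_j$ be column $j$ of $Y$, and let $\operatorname{diag}$ retain the diagonal of a matrix.

**Algorithm 1.** *Input:* $Y,M,\tau,k,r,\varepsilon$. *Output:* $\hat X=[\hat x_1,\dots,\hat x_n]$.

1. Assign each node to group 1 or group 2 by an independent fair coin.
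2. For $i=1,2$, form
$$C_i=\frac2n\sum_{j\in\text{group }i}\Big(\tau^{-2}y_jy_j^T-(\tau^{-2}-\tau^{-1})\operatorname{diag}(y_jy_j^T)\Big).$$
3. Set $U_i=D_1^TV_i$, where $V_i$ contains orthonormal eigenvectors for the $r$ largest eigenvalues of $D_1C_iD_1^T$.
4. For each node $j$, let $U$ be the matrix computed from the other group, and return
$$\hat x_j=U\hat a_j,\qquad \hat a_j=\arg\min_a\ \|(Ua-y_j)_{S_j}\|^2+\varepsilon^2\|a\|^2.$$

## 6. Complexity Analysis

The matrices $D_1C_iD_1^T$ can be formed directly in $O(mnk+mk^2)$ arithmetic operations. The reconstructions cost $O(mnr^2)$. Apart from two symmetric eigendecompositions of order $k$, the total is $O(mk^2+mn(k+r^2))$.

## 7. Error Analysis

The main task is to bound the probability that a subspace of the band contains a signal that is nearly invisible on $S$. Lemma 10 confines such a signal to a short list of missed slots. Lemma 9 shows that this list must then be large in a weighted sense.

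**Definition 8.** Put $B=\lceil L^{1/4}\rceil$. A *block* is an interval $[jB,(j+1)B)$ with $j\in\mathbb Z$. Let $\ell$ be a positive multiple of $B$, and let $g_i$ be the mean of $G(x/\ell)$ over $[(i-1)B/2,\,iB/2]$. An *$\ell$-pattern* is a function that takes the values $g_1,\dots,g_{2\ell/B}$ on $2\ell/B$ distinct blocks and vanishes elsewhere.

Write $f^\#$ for the symmetric decreasing rearrangement of a nonnegative function $f$. We use the Hardy–Littlewood and Riesz inequalities [18, Chapter 3]:
$$\int f_1f_2\le\int f_1^\#f_2^\#,\qquad \int f_1\,(f_2*f_3)\le\int f_1^\#\,(f_2^\#*f_3^\#).$$

**Lemma 9.** *Fix $C_0>0$. Let $b/2\le b'\le1$, $0\le y\le L$, and $T\subset\mathbb Z+\frac12$ with $|T|\le C_0L$. Suppose that real numbers $c_t$ satisfy $\max_{t\in T}|c_t|=1$ and*
$$\Big|\sum_{t\in T}c_te^{-i\omega t}\Big|\le e^{-y}\qquad(0\le\omega\le\pi b').$$
*Then there are $\ell=O(L)$ and an $\ell$-pattern $g$ such that*
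$$y\le\sum_{t\in T}g(t)-\pi b'\ell+o(L).$$
*The $O$ and $o$ terms depend only on $b$ and $C_0$.*

*Proof.* Put $\eta=\sqrt L$ and $\delta=\pi e^{-y}$. Define
$$P(x)=\frac{\eta}{\pi(x^2+\eta^2)},\qquad K(x)=\frac1{2\eta}\operatorname{sech}\frac{\pi x}{2\eta},\qquad \Gamma(x)=\log\coth\frac{\pi|x|}{4\eta}.$$
Here $P$ is the half-plane Poisson kernel. For the strip $|\operatorname{Im}z|<\eta$, $K$ is the total harmonic measure density of its two sides, and $\Gamma$ is its Green function on the real axis.

We have $\int\Gamma=\pi\eta$, and $J=P*K$ is a symmetric decreasing probability density. The Poisson–Jensen formulas for the function $z$, in the half-plane and in the strip, give
$$J*\log|\cdot|=\log|\cdot|+\Gamma.\tag{11}$$

*Step 1: a convolution inequality.* Let
$$f(z)=\sum_{t\in T}\frac{c_t}{z-t},\qquad f_1(z)=\sum_{t\in T}\frac{c_te^{-i\pi b't}}{z-t}.$$
For $\operatorname{Im}z\ge0$,
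$$|f(z)-e^{i\pi b'z}f_1(z)|=\Big|\int_0^{\pi b'}\sum_tc_te^{i\omega(z-t)}\,d\omega\Big|\le\delta.$$
On the real line, set $w=\log^+(|f|/\delta)$ and $v=(P*w-\pi b'\eta)_+$. The function $v$ is continuous and compactly supported.

On that line $|f_1|\le2\delta e^w$. Since $f_1$ is rational with real poles, $|f_1(x+i\eta)|\le2\delta e^{P*w(x)}$. As the $c_t$ are real, it follows that $|f(x\pm i\eta)|\le3\delta e^{v(x)}$. The Poisson–Jensen inequality in the strip now gives
$$\log(|f|/\delta)\le\log3+K*v+\Gamma_T,\qquad \Gamma_T(x):=\sum_{t\in T}\Gamma(x-t).\tag{12}$$
The right side is nonnegative, so it also bounds $w$. With $\kappa=\pi b'\eta-\log3>0$, we obtain
$$v\le J*v+P*\Gamma_T-\kappa\qquad\text{on }\{v>0\}.\tag{13}$$

*Step 2: the height of $v$.* Choose $t_0$ with $|c_{t_0}|=1$, and let $x\to t_0$ in (12). We have $\log|f(x)|-\Gamma(x-t_0)\to\log(\pi/4\eta)$ and $\sum_{t\ne t_0}\Gamma(t_0-t)\le\pi\eta$. Hence $K*v(t_0)\ge y-O(\eta)$.

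Also $|f(x)|\le|T|/\operatorname{dist}(x,\mathbb Z+\frac12)$, so $v\le\bar v$ for a number $\bar v=y+O(\log L)$. Thus $\bar v-v\ge0$ and $K*(\bar v-v)(t_0)=O(\eta)$.

For $|x|\ge1$ we have $\Gamma(x)\le O(\eta\log L)K(x)$, while $\int_{-1}^1\Gamma=O(\log L)$. Therefore $\Gamma*(\bar v-v)(t_0)=O(L\log L)$, and
$$\int v^\#\Gamma\ge\Gamma*v(t_0)\ge\pi\eta\,(y-o(L)).\tag{14}$$

*Step 3: rearrangement.* On each block, let $\psi$ equal the number of points of $T$ in that block divided by $B$. Then $0\le\psi\le1$ and $\int\psi=|T|$. Since $|(\log P)'|\le1/\eta$,
$$P*\Gamma_T\le e^{B/\eta}\,\Gamma*P*\psi.$$

Write $|\{v>0\}|=2\ell_1$. For $0<s\le\ell_1$, integrate (13) over a set of measure $2s$ on which $v$ is largest. The rearrangement inequalities give
$$\int_{-s}^s(v^\#-J*v^\#)\le\pi\eta e^{B/\eta}\int_{-s}^s\psi^\#-2\kappa\min(s,\ell_1).\tag{15}$$
This also holds for $s>\ell_1$, where the left side is nonincreasing and the right side is nondecreasing. As $s\to\infty$ the left side tends to 0, so $\ell_1=O(L)$.

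Let $\ell$ be the least multiple of $B$ exceeding $\ell_1+L^{3/4}$. The function $G_\ell=G(\cdot/\ell)$ has integral $\pi\ell$ and is a positive mixture of the indicators of $(-s,s)$, $s\le\ell$. For these $s$, $\min(s,\ell_1)\ge s\ell_1/\ell$. Integrating (15) over the mixture yields
$$\int v^\#(G_\ell-J*G_\ell)\le\pi\eta e^{B/\eta}\int G_\ell\psi^\#-\pi\kappa\ell_1.\tag{16}$$

*Step 4: evaluating the left side.* Let $\varpi$ be the law of $\ell/\xi$, where $\xi$ has the arcsine law on $[-1,1]$. The classical identity $\mathbb E\log|\xi-a|=G(1/a)-\log2$ gives
$$G_\ell=\varpi*\log|\cdot|-\log|\cdot|.$$
By (11), $G_\ell-J*G_\ell=\Gamma-\Gamma*\varpi$. The supports of $\varpi$ and $v^\#$ are at least $L^{3/4}$ apart, so
$$\int v^\#(\Gamma*\varpi)\le O(L^2)\,\Gamma(L^{3/4})=o(1).$$
Divide (16) by $\pi\eta$ and use (14). We get
$$y\le\int G_\ell\psi^\#-\pi b'\ell+o(L).$$
The integral equals $\sum_{t\in T}g(t)$ for the pattern that assigns $g_i$ to the $i$th fullest block. □

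To *examine* a slot is to reveal whether it belongs to $S$. We call it a *hit* if it does and a *miss* otherwise.

**Lemma 10.** *Let $\mathcal U\subset\mathbb R^m$ have dimension $r$, and let $0\le y\le L$. There is a rule that examines distinct slots, choosing and stopping on the basis of earlier outcomes only, with the following properties.*

*(a) The number $H$ of hits is at most $r+o(L)$, uniformly in $\mathcal U$, $y$, and $S$.*

*(b) If $T$ is the set of misses, every unit vector $u\in\mathcal U$ with $\|u_S\|\le e^{-y}$ satisfies $|u(t)|\le e^{-y+\sqrt L}$ for $t\notin T$.*

*Proof.* Let $a_t\in\mathbb R^r$ be the rows of an orthonormal basis matrix of $\mathcal U$. Start with $A=I_r$, and give slot $t$ the score $e^{2y}a_t^TA^{-1}a_t$. Examine the earliest unexamined slot of largest score. After a hit at $t$, add $e^{2y}a_ta_t^T$ to $A$. Stop when no unexamined slot has score at least $\Lambda=e^{\sqrt L}$.

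For (b), write $u(t)=\langle a_t,q\rangle$ with $\|q\|=1$. At termination $q^TAq\le2$. By Cauchy–Schwarz, $u(t)^2\le2\Lambda e^{-2y}$ at every unexamined slot. At hits, $|u(t)|\le e^{-y}$.

For (a), suppose $H>r$, and let $s_1\ge\dots\ge s_H\ge\Lambda$ be the scores of the hits when selected. Let $Z$ be the Gram matrix of their vectors $e^ya_t$, in order, and take the Cholesky factorization $I_H+Z=FF^T$.

After eliminating the first $i-1$ hits, each diagonal entry of the Schur complement is 1 plus the corresponding current score. The greedy choice therefore gives $F_{ii}^2=1+s_i$ and $F_{ji}^2\le1+s_i$ for all $j$. By the Cauchy–Binet formula and Hadamard's inequality, each principal $r\times r$ minor of $I_H+Z$ is at most $2^Hr^r\prod_{i\le r}(1+s_i)$.

Now $\det(I_H+Z)$ is the sum of the principal minors of $Z$. Those of order greater than $r$ vanish. Each of the others is at most a principal $r\times r$ minor of $I_H+Z$. Hence
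$$\prod_{i\le H}(1+s_i)\le4^Hr^r\prod_{i\le r}(1+s_i).$$
Thus $(H-r)(\sqrt L-\log4)\le r\log(4r)$, which proves (a). □

**Proposition 11.** *Fix a feasible pair $(p,\nu)$. For an $r$-dimensional subspace $\mathcal U$ of the band and a Bernoulli$(\tau)$ set $S$, put*
$$\sigma=\min\{\|u_S\|:u\in\mathcal U,\ \|u\|=1\}.$$
*Uniformly in $\mathcal U$ and $0\le y\le L$,*
$$\mathbb P(\sigma\le e^{-y})\le e^{-2py+2\nu r+o(L)}.$$

*Proof.* The bound is trivial for $y<L^{3/4}$, so assume $y\ge L^{3/4}$. We may discard events of probability $O(e^{-2L})$.

*Step 1: two exceptional events.* Run the rule of Lemma 10. Its outcomes are successive independent Bernoulli trials, and $H\le(\rho+1)L$. Hoeffding's inequality gives a constant $C_0$ such that $|T|\le C_0L$ except with probability $e^{-2L}$.

Call $t$ *light* if $\|a_t\|^2\le L^{-3}$. At most $rL^3$ slots are not light. For unit $u\in\mathcal U$ we have $\sum_{\text{light}}u(t)^4\le L^{-3}$. Hoeffding's inequality and a $\frac14$-net of size at most $9^r$ give
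$$\sup_{u\in\mathcal U,\ \|u\|=1}\Big|\sum_{t\text{ light}}(1_S(t)-\tau)u(t)^2\Big|\le\frac\tau4,$$
except with probability $2\cdot9^re^{-\tau^2L^3/32}\le e^{-2L}$.

Outside these events, suppose that a unit vector $u\in\mathcal U$ has $\|u_S\|\le e^{-y}$. At most half of its energy is on light slots. Its largest entry $u(t_0)$ therefore satisfies $u(t_0)^2\ge1/(2rL^3)\ge L^{-6}$. By Lemma 10(b), $t_0\in T$. Also $\|a_{t_0}\|^2\ge L^{-6}$, so $t_0$ belongs to a fixed set of at most $rL^6$ slots.

*Step 2: localization.* Extend $u$ to the real line by its cosine expansion. For every half-integer $t$ we have $|u(t)|=|u(\bar t)|$, where $\bar t=\operatorname{dist}(t,2m\mathbb Z)$ is a slot. Put $N=\min(m/2,L^2)$, $q=\lceil L\rceil+2$, and
$$\chi(x)=\left(\frac{\sin(3x/N)}{3x/N}\right)^q,\qquad c_t=(-1)^{t-t_0}\chi(t-t_0)\frac{u(t)}{u(t_0)}.$$
The spectrum of $\chi$ lies in $[-3q/N,3q/N]$. By Poisson summation,
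$$\sum_{t\in\mathbb Z+1/2}c_te^{-i\omega t}=0\quad\text{for }|\omega|\le\pi b',\qquad b'=1-\frac km-\frac{3q}{\pi N}\to b.$$

Let $T'=\{t:|t-t_0|<N,\ \bar t\in T\}$. The map $t\mapsto\bar t$ is at most two-to-one on this window. So $|T'|\le2C_0L$, and $\max_{T'}|c_t|=1$. Moreover,
$$\sum_{t\notin T'}|c_t|\le(2N+1)L^3e^{-y+\sqrt L}+2(N+1)3^{-q}\le e^{-y+2\sqrt L}.$$
Apply Lemma 9 to $T'$, with $y-2\sqrt L$ in place of $y$. It gives $\ell=O(L)$ and an $\ell$-pattern $g$ such that
$$\sum_{s\in T}\hat g(s)-\pi b\ell\ge y-o(L),\qquad \hat g(s):=\sum_{|t-t_0|<N,\ \bar t=s}g(t).\tag{17}$$

*Step 3: a union bound.* The pair $(\ell,\hat g)$ belongs to a deterministic family of size $e^{o(L)}$. Indeed, $t_0$ and $\ell$ have polynomially many values in $L$. Each of the $O(L^{3/4})$ blocks of $g$ either misses the window or has one of $O(L^2)$ positions.

Fix a pair in this family. The function $\Phi_\nu$ is convex and nonnegative, and $\Phi_\nu(0)=0$. Each $\hat g(s)$ has at most two summands. Applying convexity first to these summands and then to the block averages gives
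$$\sum_s\Phi_\nu(2p\hat g(s))\le\frac B2\sum_i\Phi_\nu(4pg_i)\le\ell\int_0^1\Phi_\nu(4pG)\le2\pi bp\ell.$$

When slot $s$ is examined, the factor
$$\exp\big(2p\hat g(s)1_{\rm miss}-2\nu1_{\rm hit}-\Phi_\nu(2p\hat g(s))\big)$$
has conditional mean at most 1. The product of these factors is a supermartingale, so
$$\mathbb E\exp\Big(2p\sum_{s\in T}\hat g(s)-2\nu H\Big)\le e^{2\pi bp\ell}.$$
Since $H\le r+o(L)$, Markov's inequality bounds the probability of (17) by $e^{-2py+2\nu r+o(L)}$. Sum over the family. □

**Theorem 12.** *In the limit (4), with $n\ge\varepsilon^{-4}$, Algorithm 1 satisfies*
$$\sup_{X\in\mathcal X}\frac1n\,\mathbb E\|\hat X-X\|_F^2\le\varepsilon^{2\theta-o(1)}.$$
*Consequently, both $\mathcal R(\mathcal X)$ and $\mathcal R(\mathcal X_0)$ equal $\varepsilon^{2\theta+o(1)}$.*

*Proof.* Put $C=XX^T/n$. Each $C_i$ is a sum of independent matrices, with $\mathbb EC_i=C$ and $\mathbb E\|C_i-C\|_F^2\le2/(\tau^2n)$.

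Project a best rank-$r$ approximation of $X$ onto the band. By (2) and Pythagoras, the result is within squared distance $2\varepsilon^2n$ of $X$. So some orthogonal projection $\Pi_*$ onto an $r$-dimensional subspace of the band has $\operatorname{tr}((I_m-\Pi_*)C)\le2\varepsilon^2$.

Among such projections, $\Pi_i=U_iU_i^T$ maximizes $\operatorname{tr}(\Pi C_i)$. Therefore
$$\mathbb E\operatorname{tr}((I_m-\Pi_i)C)\le2\varepsilon^2+\sqrt{2r}\,\mathbb E\|C_i-C\|_F\le(2+2\sqrt r/\tau)\,\varepsilon^2.\tag{18}$$

For node $j$, write $x_j=Ua+z_j$, where $U$ is the matrix used in step 4 and $U^Tz_j=0$. Then $\|a\|\le1$. The least squares matrix in that step consists of $U_{S_j}$ stacked on $\varepsilon I_r$. Its smallest squared singular value is $\sigma^2+\varepsilon^2$, with $\sigma$ as in Proposition 11. Hence
$$\|\hat x_j-x_j\|^2\le\|z_j\|^2+\frac{\|z_j\|^2+\varepsilon^2}{\sigma^2+\varepsilon^2}.$$

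Condition on the groups and on the observations of the other group. This fixes $U$ and $z_j$, while $S_j$ remains Bernoulli. For any feasible $(p,\nu)$, Proposition 11 gives
$$\mathbb E\frac1{\sigma^2+\varepsilon^2}\le1+\int_0^L2e^{2y}\,\mathbb P(\sigma\le e^{-y})\,dy\le e^{2(1-p)L+2\nu r+o(L)}.$$
By (18), $n^{-1}\sum_j\mathbb E\|z_j\|^2\le\varepsilon^2e^{o(L)}$. The mean squared error is thus at most $\varepsilon^{2(p-\rho\nu)-o(1)}$. Take the supremum over feasible pairs and combine with Theorem 7. □

## 8. Evaluation

**8.1. The Sampling Threshold.** For $0<\tau<\beta$, define
$$\rho_c(\tau)=\frac{\tau}{2(1-\tau)\,\log\cot\dfrac{\pi(1-\beta)}{4(1-\tau)}}.\tag{19}$$
This function increases continuously and strictly from 0 to $\infty$. For $\rho>0$, let $\tau_c\in(0,\beta)$ be the solution of $\rho_c(\tau_c)=\rho$.

**Theorem 13.** *Assume (4) with $\rho>0$.*

*(a) If $\tau<\tau_c$, then $\liminf\mathcal R(\mathcal X_0)>0$, whatever the number of nodes.*

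*(b) If $\tau>\tau_c$, then $\theta>0$. For $n\ge\varepsilon^{-4}$, the worst-case error of Algorithm 1 on $\mathcal X$ therefore vanishes as a power of $\varepsilon$.*

*Proof.* (a) Put $a=\pi b/(2(1-\tau))<\pi/2$. Take $\alpha=(1-\tau)1_{[0,\sin a)}$ and $\gamma=\tau1_{[0,\sin a)}$. By (5),
$$I=0,\qquad h=\tau\sin a,\qquad \varphi=2(1-\tau)\sin a\,\log\cot(a/2).$$
So $h/\varphi=\rho_c(\tau)<\rho$. Choose $c$ between $1/\varphi$ and $\rho/h$, and apply Proposition 6.

(b) For $\kappa>0$, dominated convergence and (5) give
$$\lim_{p\downarrow0}\frac{\Psi(p,\kappa p)}p=8(1-\tau)\arctan e^{-\tau\kappa/(2(1-\tau))}-2\pi b.$$
If $\tau\ge\beta$, this is negative for every $\kappa>0$. If $\tau_c<\tau<\beta$, it is negative for $\kappa>1/\rho_c(\tau)$. In both cases we can choose such a $\kappa$ below $1/\rho$. Then $(p,\kappa p)$ is feasible for small $p>0$, and $\theta\ge p(1-\rho\kappa)>0$. □

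We have $\log\cot(\pi/4-x)\ge2x$ for $0\le x<\pi/4$, with asymptotic equality as $x\to0$. Thus (19) gives
$$\tau_c\ge\beta\,\frac{\pi\rho}{1+\pi\rho},$$
and the ratio of the two sides tends to 1 as $\beta\to0$. This is the count of readings stated in the Introduction.

Since $\mathcal X_0$ grows with $r$, part (a) also covers $r/L\to\infty$. In that case the error stays bounded away from zero at every fixed rate $\tau<\beta$.

**8.2. Comparison with the DRMC Bound.** For $X$ of rank $r$, regularization weights $\bar\lambda,\mu>0$, and $\xi=\|D_2X\|_F$, Theorem 10 of [1] states that
$$\|\hat X-X\|_F\le\frac{r\bar\lambda+2\xi\mu}{(1-\eta_0)(1+2\mu)}.$$
It assumes that $\|Z-\mathcal A(Z)\|_F\le\eta_0<1$ for every unit matrix $Z$ with $\mathcal A(Z)\ne0$, where
$$\mathcal A(Z)=\frac{2\mu D_2^TD_2Z+M\circ Z}{1+2\mu}.$$

These matrices are dense in the unit sphere, so the assumption forces $\mathcal A$ to be injective. A node with fewer than $k$ readings admits a nonzero signal in the band that vanishes on its samples, which violates injectivity. The assumption therefore fails with probability tending to 1 when $\tau<\beta$. For $n\ge\varepsilon^{-4}$, Algorithm 1 gives vanishing error down to $\tau_c$ if $\rho>0$, and at every fixed rate if $\rho=0$.

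As $\bar\lambda\to0$ with $\eta_0$ fixed, the DRMC bound corresponds to mean squared error $O(\varepsilon^2)$. Theorem 7 and Lemma 1 exclude such a guarantee for every algorithm when $\tau<1-\tan^4(\pi b/4)$.

For illustration, take the ratio $\beta=10/96$ used in [1]. A linear bound then requires a sampling rate of at least about $0.48$, although the Nyquist rate is about $0.10$. At $\tau=0.03$, the optimal exponent for fixed rank is about $0.046$, and $\rho_c\approx0.128$. These are asymptotic worst-case values, realized by signals supported in the first $O(L)$ slots. They do not contradict the experiments in [1].

## 9. Conclusion

For independent sampling in the limit (4), we determined the optimal error exponent for low-rank, DCT compact data with bounded energy per node. For $\rho>0$ we also determined the critical sampling rate. The lower bounds hold for any number of nodes, while the matching upper bounds assume $n\ge\varepsilon^{-4}$. We have not optimized that requirement, and we have not determined whether DRMC itself attains the optimal exponent.

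## Summary of Notations

| Symbol | Meaning |
|---|---|
| $m,\ n$ | Readings per node, number of nodes |
| $k,\ r$ | Number of retained DCT modes, rank |
| $\tau,\ \tau_c$ | Sampling rate, critical sampling rate |
| $\varepsilon,\ L$ | Accuracy of the two features, $\log(1/\varepsilon)$ |
| $\beta,\ b,\ \rho$ | $\lim k/m$, $1-\beta$, $\lim r/L$ |
| $D_1,\ D_2$ | Retained and discarded DCT rows |
| $\mathcal X,\ \mathcal X_0$ | Data classes with approximate and exact rank bounds |
| $\mathcal R,\ \theta$ | Minimax error, its exponent |

## References

[1] K. Yi, J. Wan, T. Bao, and L. Yao, "A DCT regularized matrix completion algorithm for energy efficient data gathering in wireless sensor networks," *International Journal of Distributed Sensor Networks*, 2015.

[2] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Foundations of Computational Mathematics*, vol. 9, 2009.

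[3] Y. Chen, "Incoherence-optimal matrix completion," *IEEE Transactions on Information Theory*, vol. 61, 2015.

[4] E. Hariri, "Optimal matrix completion," arXiv:2611.40571, 2026.

[5] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[6] A. Ahmed and J. Romberg, "Compressive sampling of ensembles of correlated signals," arXiv:1501.06654.

[7] J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, "Matrix completion in almost-verification time," *Proceedings of FOCS*, 2023.

[8] D. Slepian, "Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case," *Bell System Technical Journal*, vol. 57, 1978.

[9] R. Shah and J. Urschel, "On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices," arXiv:2604.15135, 2026.

[10] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *Algebra i Analiz*, vol. 5, 1993.

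[11] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Foundations of Computational Mathematics*, vol. 19, 2019.

[12] K. Lounici, "High-dimensional covariance matrix estimation with missing observations," *Bernoulli*, vol. 20, 2014.

[13] F. Yao, H.-G. Müller, and J.-L. Wang, "Functional data analysis for sparse longitudinal data," *Journal of the American Statistical Association*, vol. 100, 2005.

[14] G. Talenti, "Elliptic equations and rearrangements," *Annali della Scuola Normale Superiore di Pisa*, ser. 4, vol. 3, 1976.

[15] D. R. Karger, P. N. Klein, and R. E. Tarjan, "A randomized linear-time algorithm to find minimum spanning trees," *Journal of the ACM*, vol. 42, 1995.

[16] A. Çivril and M. Magdon-Ismail, "On selecting a maximum volume sub-matrix of a matrix and related problems," *Theoretical Computer Science*, vol. 410, 2009.

[17] D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley, 1969.

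[18] E. H. Lieb and M. Loss, *Analysis*, 2nd ed., American Mathematical Society, 2001.
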